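# Worst-Case NP-Hardness of Bayesian Inversion for Steady Tracer Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Samplers used to invert ocean tracer data are known to be geometrically ergodic, but this does not say how long they must run. We prove that, unless NP = RP, no algorithm approximates the posterior in polynomial time for all observation designs. This holds with standard Gaussian priors, a fixed noise level and data drawn from the model, for a question that the posterior answers correctly with overwhelming probability. In a finite difference model with one tracer and velocity components bounded by $V$, the direction of the current at a single site cannot be found efficiently, however small $V>0$ is. In a continuum model with two conservative tracers measured on different sets of points, and a Matérn prior of smoothness greater than one, the same is true of the sign of a large concentration anomaly. In both settings the design and the true flow are worst-case and vary with the sample size, and the flow is not required to be incompressible.

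*Key words:* advection-diffusion, computational complexity, Gaussian prior, Markov chain Monte Carlo, maximum principle, ocean circulation

## 1. Introduction

Slow ocean currents are often inferred from the substances they carry. The concentration of a tracer solves an advection-diffusion equation whose coefficients contain the velocity field. Noisy point measurements therefore follow a nonlinear regression model $\mathbf y=f(\phi)+\epsilon$, with $\phi$ a high-dimensional description of the flow. McKeague *et al.* (2005) placed Gaussian priors on $\phi$ and explored the posterior by Markov chain Monte Carlo (MCMC). Herbei & McKeague (2009) combined a discrete maximum principle with a criterion of Fort *et al.* (2003) to show that the random-scan Metropolis (RSM) sampler for this problem is geometrically ergodic. They cautioned that the constants in such a bound are unknown, so that the required run length remains undetermined.

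Run lengths in inverse problems have since received much attention. Hairer *et al.* (2014) obtained spectral gaps that do not depend on the discretization, for fixed data. Nickl & Wang (2024) and Nickl (2023) gave bounds polynomial in the dimension and the sample size for suitably initialized Langevin algorithms. Wang (2026) constructed polynomial-time estimators and initializers for elliptic models. These polynomial guarantees assume measurements spread over the whole domain and a truth in a fixed smoothness class.

Less is known about obstructions. Borggaard *et al.* (2020) exhibited multimodal posteriors for a passive scalar, and Giordano & Nickl (2020) raised the possibility of computational barriers in an elliptic problem. Bandeira *et al.* (2023) proved exponential lower bounds for local chains with unfavourable starting points, using regression maps built for the purpose, and asked whether non-local methods can avoid such barriers. Marecek *et al.* (2026) showed that a non-convex program for fitting a drift to marginal laws is NP-hard. We know of no earlier NP-hardness theorem for a Bayesian inverse problem governed by an elliptic equation.

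Our main contribution is a lower bound for tracer inversion that applies to every algorithm. We construct experiments in which a single posterior draw almost always reveals a sign of physical interest, although no polynomial-time procedure always does appreciably better than a coin toss, unless NP = RP. Theorem 2 does this within the model of Herbei & McKeague (2009), with arbitrarily weak advection. Theorem 3 does it for the undiscretized equation with two tracers and unbounded Gaussian velocities.

The two constructions use different mechanisms. The first turns the bound on the velocities into a system of logical constraints. The second uses the fact that two conservative tracers map the domain injectively into the plane. Reductions from planar satisfiability are standard in computational geometry. Those of Gray *et al.* (2012) for local extrema of terrains, and of Klemz & Rote (2019) and Brückner & Rutter (2025) for drawings with monotone curves, are closest in spirit to ours.

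Section 2 gives sufficient conditions for hardness in terms of the observation model and the prior. Section 3 applies them to the two tracer models, and section 4 discusses the scope of the results. The constructions are in section 5. The prior calculations and an elliptic lemma are in the Appendix.

## 2. Computational hardness

### 2.1. Preliminaries

An *instance* consists of a parameter space with a prior $\pi$, measured quantities $f=(f_1,\dots,f_m)$, a number $r$ of replicates, and a target functional $B$ with $|B|\le1$. The data are the $N=mr$ observations

$$y_{ij}=f_i(\phi)+\sigma\epsilon_{ij},\qquad i\le m,\ j\le r, \tag{1}$$

where the $\epsilon_{ij}$ are independent standard normal variables and $\sigma>0$ is fixed. We write $P_\phi$ for their law and $\Pi(\cdot\mid\mathbf y)$ for the posterior.

Algorithms may be randomized. They receive the instance and the data, read to polynomially many bits, and running times are measured against $N$. Fixed model constants are rational. Normal variables can be simulated at this precision with exponentially small error, which we suppress. RP is the class of decision problems solvable in randomized polynomial time with one-sided error, and it is widely believed that NP ≠ RP.

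**Definition.** A *gap family with margin* $\beta>0$ is a collection of instances with unbounded $N$, each paired with a true parameter $\phi^*$ satisfying $|B(\phi^*)|\ge\beta$. With $s^*=\operatorname{sign}B(\phi^*)$, it must have the following two properties.

1. There is $c>0$ such that, for all members with $N$ large,
$$E_{\phi^*}\,\Pi\{s^*B(\phi)\ge\beta\mid\mathbf y\}\ge1-\exp(-N^c).$$
2. If some polynomial-time algorithm, given $\mathbf y\sim P_{\phi^*}$, returns $s^*$ with probability at least $1/2+1/N$ for all members with $N$ large, then NP = RP.

By a *formula* we mean a conjunction of clauses, each with at most three literals that are either all positive or all negative, together with a drawing of the following kind. Variables are disjoint segments of the horizontal axis. A positive clause is a horizontal *bar* above the axis, joined to each of its variables by a vertical *leg*. Negative clauses are drawn in the same way below the axis. The drawings of different clauses are disjoint. Deciding whether such a formula is satisfiable is NP-complete (de Berg & Khosravi, 2012).

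A formula has *size at most* $n$ if it has at most $n$ variables and clauses in total. We normalize its drawing as follows. Bars end at their outermost legs, and legs meet the interiors of their variable segments. All coordinates are multiples of 20, abscissae lie in $[20,60n]$, and heights lie in $[-20n,20n]$. An order-preserving relabelling of coordinates achieves this. Put $H=100n$.

An assignment $\alpha$ gives each variable the value $+1$ (true) or $-1$ (false). Substituting a value for a variable only deletes clauses and legs. It thus yields another formula, unless a clause becomes empty.

### 2.2. Observation model assumptions

Suppose that for all large $n$, from a formula $F$ of size at most $n$ and a marked variable $z$, we can construct the following in time polynomial in $n$:

- a description of $(\pi,f,B)$ and a target vector $\mu\in\mathbb Q^m$;
- a rational tolerance $\eta\in(0,1)$ and an integer $A\ge n$.

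The numbers $m$, $1/\eta$ and $A$ are to be bounded by a polynomial in $n$. Let $S$ be an associated measurable set of parameters, and let $\beta>0$ be a constant.

**Assumption A.** If $\phi\in S$ and $|f(\phi)-\mu|_\infty\le\eta$, then $F$ has a satisfying assignment $\alpha$ with $\alpha(z)B(\phi)\ge\beta$.

**Assumption B.** If $F$ is satisfiable, then $\mu$ belongs to the closure of $f(S)$.

### 2.3. Prior model assumptions

The prior must put enough mass on good fits, and little outside $S$.

**Assumption C.** If $F$ is satisfiable, then

$$\pi(S^c)\le e^{-3A}\quad\text{and}\quad\pi\{|f(\phi)-\mu|_\infty\le\zeta\}\ge e^{-A},\qquad\text{where }\ \zeta=\frac{\eta\sqrt A}{5(m+A)}. \tag{2}$$

### 2.4. Hardness result

**Theorem 1.** *Under assumptions A–C, the constructed instances with $r=\lceil24\sigma^2(m+A)/\eta^2\rceil$ contain a gap family with margin $\beta$.*

*Proof.* Call $(F,z)$ *determined* if $F$ is satisfiable and $z$ has the same value in all satisfying assignments. Let $P^\mu$ be the law of (1) with $f(\phi)$ replaced by $\mu$. For each determined pair, assumption B provides $\phi^*\in S$ with $|f(\phi^*)-\mu|_\infty\le\eta$ and with $P_{\phi^*}$ within $e^{-A}$ of $P^\mu$ in total variation. By assumption A, $|B(\phi^*)|\ge\beta$ and $s^*$ is the forced value of $z$. These pairs form the family.

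*Property 1.* We use the usual prior mass argument (Ghosal *et al.*, 2000), working under $P^\mu$. Put $\tau^2=\sigma^2/r$. For large $n$,

$$24(m+A)\le\eta^2/\tau^2\le25(m+A).$$

Let $\bar{\mathbf y}$ be the vector of replicate means. Then $\xi=(\bar{\mathbf y}-\mu)/\tau$ is standard normal in $\mathbb R^m$. With $g=(f(\phi)-\mu)/\tau$, the likelihood is proportional to

$$\mathcal R(\phi)=\exp(\xi\cdot g-|g|^2/2).$$

On $U=\{|f-\mu|_\infty\le\zeta\}$ we have $|g|^2\le A$. Let $\bar g$ be the prior mean of $g$ given $U$, so that $|\bar g|^2\le A$. By Jensen's inequality,

$$\int\mathcal R\,d\pi\ge\pi(U)\exp(\xi\cdot\bar g-A/2)\ge e^{-2A},$$

except with probability at most $e^{-A/8}$.

Since $E\mathcal R(\phi)=1$, Markov's inequality gives $\int_{S^c}\mathcal R\,d\pi\le e^{-5A/2}$, except with probability at most $e^{-A/2}$.

Since $E\exp(|\xi|^2/4)=2^{m/2}$, we have $|\xi|^2\le2m+3A$, except with probability at most $e^{-3A/4}$. On this event, every $\phi$ with $|f(\phi)-\mu|_\infty>\eta$ satisfies

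$$\log\mathcal R(\phi)\le|\xi|^2-|g|^2/4\le2m+3A-6(m+A)\le-3A.$$

Together these bounds show that the parameters not covered by assumption A have expected posterior mass at most $5e^{-A/8}$ under $P^\mu$. Under $P_{\phi^*}$ the bound is $6e^{-A/8}$. As $N$ is bounded by a polynomial in $A$, property 1 follows.

*Property 2.* We use self-reduction under a promise, as in Even *et al.* (1984). Suppose the algorithm exists, and take a formula of size at most $n$. We fix its variables one at a time.

For the current formula and the next variable $z$, construct the instance and simulate data from $P^\mu$. This needs no knowledge of a satisfying assignment. Run the algorithm, stopping it at its time bound. Repeat independently $2nN^2$ times, and substitute the majority answer for $z$.

Suppose the current formula is satisfiable. If the pair is determined, each run is correct with probability at least $1/2+1/N-e^{-A}\ge1/2+1/(2N)$. By Hoeffding's inequality, the majority is then wrong with probability at most $e^{-n}$. If the pair is not determined, either answer preserves satisfiability.

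A satisfiable formula therefore yields a satisfying assignment with probability at least $1-ne^{-n}$. We accept only after checking the assignment. This places an NP-complete problem in RP. ∎

**Corollary 1.** *Suppose NP ≠ RP. No polynomial-time algorithm performs either of the following tasks on all large members of a gap family, given $\mathbf y\sim P_{\phi^*}$:*

*(a) computing the posterior mean of $B$ to within $\beta/2$, with probability at least $2/3$;*

*(b) sampling from a law whose expected total variation distance from the posterior law of $B$ is at most $1/3$.*

*Proof.* By property 1, in either case the sign of the output would equal $s^*$ with probability at least $2/3-o(1)$. ∎

## 3. Application

We first take the finite difference model of Herbei & McKeague (2009), with both diffusion coefficients known and equal to one. Cover a unit square by a grid of mesh $\Delta=1/(2L)$, indexed by $\{-L,\dots,L\}^2$. Write $p\sim x$ for nearest neighbours, and set

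$$D_jC(x)=C(x+e_j)-C(x-e_j),\qquad\Lambda C(x)=\sum_{p\sim x}C(p)-(4+\lambda\Delta^2)C(x),$$

where $\lambda>0$ is the consumption rate. The centred scheme for $\nabla^2C-\lambda C=v\cdot\nabla C$ is

$$\Lambda C=\frac\Delta2\,(v_1D_1C+v_2D_2C)\ \text{ at interior sites},\qquad C=b\ \text{ on the boundary}. \tag{3}$$

The parameter $\phi\in\mathbb R^d$, with $d\asymp L^2$, determines the boundary values $b(x)=|\phi_{0,x}|$ and the velocities $v_j(x)=V\tanh\phi_{j,x}$. Its three blocks have independent Gaussian Markov random field priors, each with density proportional to

$$\exp\Big\{-\delta_1\sum_{x\sim x'}(\phi_x-\phi_{x'})^2-\delta_2\sum_x\phi_x^2\Big\}. \tag{4}$$

Each $f_i$ is the concentration at one site. The constant $V$ is the Péclet number of the whole domain. Once $\Delta V<2$, the uniform Péclet condition of Herbei & McKeague holds, and the model falls under their ergodic theorem.

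**Theorem 2.** *Fix any positive $V,\lambda,\sigma,\delta_1,\delta_2$ and $\iota$. The model (3)–(4) has a gap family with margin $1/30$ in which $B=v_1(x_0)/V$ for a specified site $x_0$. At most $d^{\,\iota}$ sites are observed, and $d\le N\le d^7$.*

*Proof.* Use the construction of section 5.1, in which $L=n^\kappa$, $m=O(n^2)$, $A=L^3$ and $\eta=\Delta^4$. Proposition 1 gives assumption A. Propositions 2 and 5 give assumptions B and C. Theorem 1 then applies, with $r\asymp L^{11}$. The bounds on $m$ and $N$ hold for large $n$ if the integer $\kappa\ge2$ is large enough. ∎

An RSM step can be simulated to exponentially small error in polynomial time. Hence, unless NP = RP, the number of steps needed to come within $1/4$ of this posterior in total variation has no polynomial bound in $d$. Corollary 1 shows that tempering, reparameterization and efficient initialization cannot restore such a bound.

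We next remove the grid and the bound on the velocities. Let $\Omega$ be the unit disc. Let $C=(C_1,C_2)$ be the anomalies of two conservative tracers, such as salinity and silica, satisfying

$$\nabla^2C_j=v\cdot\nabla C_j\ \text{ in }\Omega,\qquad C(x)=x\ \text{ on }\partial\Omega. \tag{5}$$

The parameter is now the field $v$. Under the prior, its components are independent centred Matérn fields with smoothness $\nu>1$ and any fixed variance and range. Each $f_i$ is the value of one tracer at one point. The two tracers need not be measured at the same points. Put $q=\lceil\nu\rceil+1$.

**Theorem 3.** *Fix such a prior, $\sigma>0$ and $\iota>0$. The model (5) has a gap family with margin $1/4$ in which $B=-C_2(x_0)$ for a specified point $x_0$. The true velocities are infinitely differentiable, are supported in $[-1/2,1/2]^2$, and satisfy $\|v^*\|_{C^q}\le N^\iota$.*

*Proof.* Use the construction of section 5.2, in which $A=n^\kappa$. For $\kappa$ large enough, propositions 3, 4 and 6 give assumptions A, B and C. In theorem 1 we may take $\phi^*$ to be the exact fit $v^*$ of proposition 4. Its norm is at most $n^{K_0}$, with $K_0$ independent of $\kappa$. Since $N\ge A$ for large $n$, it remains to take $\kappa\ge K_0/\iota$. ∎

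Here the concentrations lie in $[-1,1]$. Thus, unless NP = RP, the posterior mean concentration map cannot be computed in polynomial time even to uniform accuracy $1/8$.

### 3.1. Remark

A stronger complexity hypothesis allows much slower flows. Suppose that 3-SAT on $k$ variables has no randomized algorithm with running time $2^{o(k)}$; this is the randomized form of the hypothesis of Impagliazzo & Paturi (2001). Then, for some $c>0$, our formulas cannot be decided in randomized time $2^{O(n^c)}$.

Take $A=2^{\lceil n^c\rceil}$ in section 5.2. All the proofs go through with construction times and sample sizes polynomial in $A$. Under this hypothesis, polynomial-time recovery of the sign in theorem 3 therefore fails even when $\|v^*\|_{C^q}$ is at most a fixed power of $\log N$.

## 4. Discussion

Geometric ergodicity, Gaussian priors and a decisive posterior do not together imply that a tracer inversion is computable. Unless NP = RP, a polynomial guarantee for these models has to restrict the observation design or the true flow. This is consistent with the positive results cited in section 1, which restrict both.

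The proofs indicate where the difficulty lies. In (3), once the signs of all the differences $D_jC$ are prescribed, the fields attainable with $|v_j|\le V$ form a polyhedron, and least squares fitting is a convex problem. Theorem 2 hides a formula in these signs. In (5), the formula is hidden in the values of one tracer along tracks where only the other was measured.

Both theorems are worst-case statements. They do not concern flows drawn from the prior, and they do not show that any particular published inversion failed to converge. Theorem 2 uses flows that vary at the grid scale and come close to their bound at some sites. Theorem 3 has neither feature, but it needs a second tracer and a slowly growing Péclet number. We have not settled the continuum problem with one tracer, or either problem under incompressibility.

## 5. Checking assumptions

Throughout, $n\to\infty$. The symbols $O$ and $o$ are uniform over formulas and sites, and $K$ denotes a constant depending only on the fixed model constants.

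### 5.1. The finite difference model

Take $L=n^\kappa$ with $\kappa\ge2$, and put $A=L^3$, $\eta=\Delta^4$, $S=\mathbb R^d$ and $\varepsilon=V\Delta/2$. Note that $n\varepsilon\to0$. Every solution of (3) satisfies

$$|\Lambda C|\le\varepsilon\,(|D_1C|+|D_2C|) \tag{6}$$

at all interior sites. Conversely, any grid function satisfying (6) solves (3) for some velocities in $[-V,V]$, which can be chosen site by site.

*The background field.* Define a function $c$ of the first coordinate by

$$c(-L)=1,\qquad c(-L+1)=1+\Delta,\qquad c(i+1)=(2+\lambda\Delta^2)c(i)-c(i-1).$$

Then $\Lambda c=0$, and $c$ is increasing and convex. By Gronwall's inequality, $c\le K$ and $2\Delta\le D_1c\le K\Delta$. Write $c'=D_1c(0)$. The second differences of $c$ are $O(\Delta^2)$, so $D_1c=(1+o(1))c'$ on the window $[-H,H]^2$. Put

$$\omega=\varepsilon c',\qquad\theta=\omega/100,\qquad\gamma=(1-\varepsilon)/(1+\varepsilon).$$

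Both $\omega$ and $\theta$ are of order $\Delta^2$.

*The graph.* We form a lattice graph $G$ from the following pieces.

- For a variable with segment $[a,a']$, include the *ring* of eight sites surrounding $(a+1,0)$.
- If the variable has legs above the axis, include the path from $(a,1)$ up to $(a,3)$ and then east to the last of these legs.
- For a positive clause, include its bar and its legs down to height 3. The top of a median leg is its *clause site*.
- Use the mirror images of the last two rules below the axis.

Deleting the clause sites, and all ring sites except $(a,\pm1)$, leaves trees rooted at the sites $(a,\pm1)$. Each neighbour in $G$ of a clause site is a leaf at even distance from its root. If this distance is not divisible by four, move the part of the corresponding leg between absolute heights 6 and 12 one unit east. The detour adds two to the distance.

Call a site of $G$ a *test site* if its coordinate sum is even, and *hidden* if the sum is odd. The spacing of the drawing gives three facts.

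- Two sites of $G$ are lattice neighbours only if they are consecutive on one of the listed paths or rings.
- The trees have depth $O(n)$ and branch only at hidden sites.
- No lattice site has four neighbours in $G$, except the centres of the rings.

For a hidden site $p$ at distance $2j$ from its root, put $\chi_p=(-1)^j$. All neighbours in $G$ of clause sites have $\chi_p=1$. Each test site $x$ receives a sign $s_x$ and a threshold $k_x$:

| Test site $x$ | $s_x$ | $k_x$ |
|---|---|---|
| $(a,0)$ | $+1$ | $-2\varepsilon$ |
| $(a+2,0)$ | $+1$ | $-2\varepsilon\gamma$ |
| $(a+1,\pm1)$ | $-1$ | $0$ |
| tree site with child $p$ | $\chi_p$ | $2\varepsilon$ |
| clause site with $j$ neighbours in $G$ | $-1$ | $j-1$ |

*The design.* We observe every site of the window that is not hidden, so $m=O(n^2)$. The target is $\mu_x=c(x)+w_x$, where $w_x=0$ off $G$ and, at test sites,

$$w_x=-s_x\,\frac{\varepsilon D_1c(x)-\theta k_x}{4+\lambda\Delta^2}. \tag{7}$$

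These rational numbers are computable in polynomial time, and $|w_x|\le(1/4+o(1))\omega$. The site $x_0$ is $(a+2,1)$ in the ring of the marked variable.

Given a function $u$ on the hidden sites, extend $u$ and $w$ by zero and put $C_u=c+w+\theta u$. No two test sites are adjacent. At a test site we therefore have

$$s_x\Lambda C_u=\varepsilon D_1c+\theta\Big(s_x\sum_{p\sim x}u_p-k_x\Big),\qquad D_1C_u=D_1c+\theta D_1u,\qquad D_2C_u=\theta D_2u. \tag{8}$$

If $u=O(1)$, then $D_1C_u>0$. The inequality $s_x\Lambda C_u\le\varepsilon(|D_1C_u|+|D_2C_u|)$ is then equivalent to

$$s_x\sum_{p\sim x}u_p\le k_x+\varepsilon D_1u(x)+\varepsilon|D_2u(x)|. \tag{9}$$

**Proposition 1.** *For large $n$, assumption A holds with $B=v_1(x_0)/V$ and $\beta=1/30$.*

*Proof.* Let $C$ solve (3) and be within $\eta$ of $\mu$ at the observed sites. Define $u=(C-c)/\theta$ on the hidden sites.

All four neighbours of a hidden site $p$ are observed, and at most three are test sites. Applying (6) at $p$ gives

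$$4\theta|u_p|\le(3/4+o(1))\omega+(1+o(1))\omega,$$

so $|u_p|\le50$. Moreover, $|C-C_u|\le\eta$ on the window. Thus (9) holds at every test site, up to an error $O(\eta/\theta)=o(\varepsilon)$.

*Rings.* For one ring, write $X_\pm=u(a,\pm1)$ and $Y_\pm=u(a+2,\pm1)/\gamma$. Its four test sites give

$$\begin{aligned}
X_++X_-&\le-2\varepsilon+\varepsilon|X_+-X_-|+o(\varepsilon),\\
Y_++Y_-&\le-2\varepsilon+\varepsilon|Y_+-Y_-|+o(\varepsilon),\\
X_\pm+Y_\pm&\ge-o(\varepsilon).
\end{aligned} \tag{10}$$

Let $Z=X_++X_-+Y_++Y_-$. The last line of (10) implies $Z\ge-o(\varepsilon)$ and

$$|Y_+-Y_-|\le|X_+-X_-|+Z+o(\varepsilon).$$

Adding the first two lines now gives

$$-o(\varepsilon)\le(1-\varepsilon)Z\le-4\varepsilon+2\varepsilon|X_+-X_-|+o(\varepsilon).$$

Hence $|X_+-X_-|\ge2-o(1)$ and $Z=O(\varepsilon)$. It follows that all four sums on the left of (10) are $O(\varepsilon)$. Therefore

$$|X_+|\ge1-o(1),\qquad X_-=-X_++o(1),\qquad Y_+=-X_++o(1). \tag{11}$$

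Give the variable the value $\alpha=\operatorname{sign}X_+$.

*Clauses.* At a tree test site with parent $p'$ and child $p$, the left side of (9) is $\chi_pu_p-\chi_{p'}u_{p'}$. So $\chi u$ increases by at most $O(\varepsilon)$ at each step away from the root. As $n\varepsilon\to0$, a leaf has $u\le X_++o(1)$ in an upper tree, and $u\le X_-+o(1)$ in a lower tree.

If all $j$ literals of a clause were false, (11) would give $u\le-1+o(1)$ at its $j$ leaves. The left side of (9) at the clause site would be at least $j-o(1)$, while the right side is $j-1+o(1)$. Hence $\alpha$ satisfies $F$.

*The target.* The two test sites adjacent to $x_0$ have opposite signs and thresholds $O(\varepsilon)$. By (7), their values of $w$ sum to $o(\omega)$. By (11),

$$\Lambda C(x_0)=4\theta X_++o(\omega).$$

Also $D_1C(x_0)=(1+o(1))c'$ and $D_2C(x_0)=o(c')$. Equation (3) now gives $v_1(x_0)/V=X_+/25+o(1)$. Thus $\alpha(z)B\ge1/25-o(1)$. ∎

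**Proposition 2.** *If $F$ is satisfiable and $n$ is large, there are velocities in $[-V,V]$ for which the solution of (3) with $b=c$ equals $\mu$ at every observed site.*

*Proof.* Take a satisfying assignment. In the ring of a variable with value $\alpha$, put $X_\pm=\pm\alpha$ and $Y_\pm=-X_\pm$. On each tree, let $\chi u$ be constant. Then $|u|\le1$. We verify (6) for $C_u$.

At ring test sites, (9) holds with equality. At tree test sites, its left side is zero and its right side is non-negative. At a clause site, one leaf has $u=1$, so the left side is at most $j-2$ and (9) holds. Furthermore, (8) gives $s_x\Lambda C_u\ge(1-o(1))\omega-5\theta>0$. This proves (6) at all test sites.

At any other site of the window, the right side of (6) is at least $(1-o(1))\omega$. The left side is bounded as follows.

- At a ring centre it is $o(\omega)$, since two adjacent test sites have each sign.
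- At any other odd site it is at most $(3/4+o(1))\omega+4\theta=(0.79+o(1))\omega$.
- At an even site it is at most $4\theta$.

Outside the window, $\Lambda C_u=0$. So (6) holds everywhere, and the required velocities exist. ∎

### 5.2. The continuum model

Take $A=n^\kappa$ and $\eta=1/(128H)$. Let $S=\{\|v\|_\infty\le M\}$, where $M=K_1\sqrt A$ and the constant $K_1\ge1$ is chosen in proposition 6. By lemma 1, for $v\in S$ the map $C$ is injective, and it is $KM$-Lipschitz on $[-1/2,1/2]^2$.

To describe the construction, we multiply both lengths and concentrations by $4H$. The square becomes $Q=[-2H,2H]^2$, the tolerance becomes $1/32$, and the Lipschitz constant is unchanged. Distances are taken in the maximum norm.

*The lanes.* Each variable or clause $o$ has an anchor $p_o$, a unit direction $e_o$, a length $\ell_o$, and some lattice paths called *lanes*.

A variable with segment $[a,a']$ has anchor $(a,0)$, direction east and length $a'-a$. Its upper lane passes in order through

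$$(a,0),\ (a,H+4),\ (a+1,H+4),\ (a+1,H+3),\ (a'-1,H+3),\ (a'-1,H+4),\ (a',H+4).$$

Its lower lane is the mirror image in the horizontal axis.

Consider a positive clause with bar at height $h$ and leftmost leg at abscissa $l_1$. It has anchor $(l_1-1,H+h)$, direction south and length $h-1$. For each leg, at abscissa $l$, it has a lane running from the anchor through

$$(l-1,H+h),\ (l-1,H+4),\ (l,H+4),\ (l,H+2),\ (l-1,H+2),\ (l-1,H+1).$$

Negative clauses are treated by reflection.

A lane of $o$ never steps in the direction $-e_o$, and its total displacement along $e_o$ is $\ell_o$. Lanes of different objects meet only at the points $(l,\pm(H+3))$. There a clause lane crosses the lane of its variable on the same side of the axis. Let $\Gamma$ be the graph formed by all the lanes.

*The design.* Put $\rho=1/100$, and define

$$R=\{x\in Q:\operatorname{dist}(x,\Gamma)\ge1/16\},\qquad T_o=\{p_o+se_o:0\le s\le\rho\}.$$

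The *tracks* $T_o$ are disjoint from each other and from $R$. We prescribe the values

$$C(x)=x\ \text{ on }R\text{ and at the anchors},\qquad e_o\cdot\{C(p_o+se_o)-p_o\}=\ell_os/\rho\ \text{ for }0\le s\le\rho. \tag{12}$$

The second condition involves only one of the two tracers.

The quantities in (12) are measured at the anchors and on regular nets of $R$ and of the tracks. The vector $\mu$ lists their prescribed values. We choose the spacing of order $1/M$, small enough that any $v\in S$ fitting $\mu$ to within $1/32$ satisfies all of (12) to within $1/16$. Then $m=O(n^2A)$. The point $x_0$ is the far end $p_z+\rho e_z$ of the track of the marked variable.

**Proposition 3.** *Assumption A holds with $B=-C_2(x_0)$, in the original units, and $\beta=1/4$.*

*Proof.* Let $v\in S$ fit $\mu$ within the tolerance. We study the curves $C(T_o)$, which are pairwise disjoint because $C$ is injective.

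*The curves stay near $\Gamma$.* Let $W$ be a point at distance exactly $1/8$ from $\Gamma$. The square of half-side $1/16$ about $W$ lies in $R$, so the map $x\mapsto W+x-C(x)$ sends it into itself. By Brouwer's theorem, $W\in C(R)$. By injectivity, $W$ lies on none of the curves. Each curve starts within $1/16$ of its anchor, and so it remains within $1/8$ of $\Gamma$.

*The curves follow monotone walks.* The closed $1/8$-neighbourhood of $\Gamma$ consists of closed boxes of half-side $1/8$ about the vertices, and disjoint rectangles along the edges. The successive distinct boxes visited by $C(T_o)$ therefore form a walk in $\Gamma$ starting at $p_o$.

By (12), the $e_o$-coordinate of the curve is within $1/16$ of an increasing function. A step of the walk in the direction $-e_o$ would lower this coordinate by at least $3/4$, so there is no such step. The curve ends at displacement within $1/16$ of the integer $\ell_o$. It thus cannot end in a rectangle parallel to $e_o$, and the walk ends at displacement exactly $\ell_o$.

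*Variables.* The walk of a variable cannot step west. It leaves the line $x_1=a$ exactly once, through either its upper or its lower lane. Set $\alpha=-1$ in the first case and $\alpha=+1$ in the second.

In the first case, the walk can enter a clause lane only as far as $(l,H+4)$ or $(l,H+2)$, because both continuations lead west. So a final portion of the curve runs from abscissa at most $a+1/8$ to abscissa at least $a'-1/8$, within the heights

$$[H+2-1/8,\ H+4+1/8]. \tag{13}$$

The second case is symmetric. In particular $-\alpha(z)C_2(x_0)\ge H$, which is $\alpha(z)B\ge1/4$ in the original units.

*Clauses.* The walk of a positive clause cannot step north. It descends one of its legs, towards a variable with segment $[a,a']$, say. At height $H+3$ it may move along the upper lane of that variable. It cannot leave $[a+1,a'-1]$, because the lane turns north at both ends of this interval. So a final portion of the curve runs from height at least $H+5-1/8$ to height at most $H+1+1/8$, within the abscissae

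$$[a+1-1/8,\ a'-1+1/8]. \tag{14}$$

Suppose this variable had $\alpha=-1$, and consider the rectangle

$$[a+1/2,\,a'-1/2]\times[H+3/2,\,H+9/2].$$

By (13), the curve of the variable would cross it from left to right. By (14), the curve of the clause would cross it from top to bottom. Two such paths must meet, contradicting disjointness. Hence the variable is true and the clause is satisfied. The same argument applies to negative clauses. ∎

**Proposition 4.** *There is a constant $K_0$, independent of $\kappa$, with the following property for large $n$ and $P=n^{K_0}$. If $F$ is satisfiable, there is a smooth field $v^*$, supported in $[-1/2,1/2]^2$, whose solution $\Phi$ of (5) fits $\mu$ exactly. In the original units,*

$$\|v^*\|_{C^q}\le P\qquad\text{and}\qquad|\nabla\Phi|\ge1/P\ \text{ on }\Omega,$$

*where $|\nabla\Phi|$ is the Frobenius norm of the Jacobian matrix. In particular, assumption B holds for large $\kappa$.*

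*Proof.* Take a satisfying assignment. Select the lower lane of each true variable and the upper lane of each false one. For each clause, select a lane leading to a variable that satisfies it. The selected lanes are pairwise disjoint lattice paths. We stretch each track along its selected lane.

Fix $o$ and write $\ell=\ell_o$. Use orthonormal coordinates $(s,t)$ centred at $p_o$, with $s$ along $e_o$. The selected lane is the graph over $[0,\ell]$ of a step function $h_0$, with its jumps filled in. The jumps occur at integers in $[0,\ell-1]$. Extend $h_0$ by zero to the left and by a constant to the right.

Let $\tilde h$ be the convolution of $h_0$ with a fixed smooth probability density supported in $[\rho,2\rho]$. Then $\tilde h=0$ for $s\le\rho$, and the graph of $\tilde h$ over $[-\rho,\ell+\rho]$ is within $2\rho$ of the lane.

Next put $\delta=\rho^2/(4\ell)$. Take the piecewise linear function through

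$$(-\rho/2,-\rho/2),\quad(-\delta,-\rho/4),\quad(\rho+\delta,\ \ell+\rho/4),\quad(\ell+\rho/2,\ \ell+\rho/2)$$

that equals the identity outside these points. Convolve it with an even mollifier of radius $\delta$ to obtain $\psi$. Then $\psi(s)=\ell s/\rho$ on $[0,\rho]$, $\psi(s)=s$ outside $(-\rho,\ell+\rho)$, and $\psi'\ge\rho/(4\ell)$.

Fix a smooth function $\vartheta$ with values in $[0,1]$, supported in $(-\rho,\rho)$, with $\vartheta(0)=1$. Define

$$J(s,t)=(s,\ t+\tilde h(s)),\qquad\Psi(s,t)=\big(s+\vartheta(t)\{\psi(s)-s\},\ t\big),\qquad\Phi_o=J\circ\Psi\circ J^{-1}.$$

The map $\Phi_o$ is a diffeomorphism with Jacobian determinant at least $\rho/(4\ell)$. It is the identity at distance more than $3\rho$ from the lane, and $3\rho<1/16$. It fixes the anchor, and sends the track point $(s,0)$ to a point with first coordinate $\ell s/\rho$.

The maps $\Phi_o$ have disjoint supports, so their composition $\Phi$ satisfies (12) exactly. Return to the original units. By the formulas above, the derivatives of $\Phi$ up to order $q+2$ and the reciprocal of its Jacobian determinant are bounded by a fixed power of $n$. Set

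$$v^*=(\nabla\Phi)^{-1}(\nabla^2\Phi_1,\nabla^2\Phi_2)^{\mathsf T}.$$

Then $\Phi$ solves (5) with velocity $v^*$, and the stated support and bounds follow. Finally, $v^*\in S$ when $\kappa>2K_0$ and $n$ is large. ∎

## Appendix

Here we verify the conditions on the two priors and prove the lemma used in section 5.2. All quantities are in the original units.

**Proposition 5.** *For large $n$, the construction of section 5.1 satisfies assumptions B and C.*

*Proof.* Let $C'$, $v'$ and $b'=c$ be the exact fit from proposition 2, so that $|C'|\le K$. Let $C$ solve (3) for another pair $(v,b)$ with $|v_j|\le V$. The difference $E=C-C'$ satisfies

$$\Lambda E-\frac\Delta2\sum_jv_jD_jE=\frac\Delta2\sum_j(v_j-v_j')D_jC'.$$

On the left, the four neighbours have non-negative coefficients summing to four. Evaluating at a site where $|E|$ is largest gives

$$|C-C'|_\infty\le|b-b'|_\infty+KL\,|v-v'|_\infty. \tag{15}$$

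Taking $b=b'$ and $v=(1-t)v'$ with $t\downarrow0$ proves assumption B.

For assumption C, the set $S^c$ is empty, and $\zeta\ge L^{-11/2}/K$. Let $\phi^\circ$ represent the boundary values $b'$ and the velocities $(1-L^{-7})v'$. Its coordinates are $O(\log L)$. By (15), every $\phi$ in the cube of half-side $L^{-7}$ about $\phi^\circ$ satisfies

$$|f(\phi)-\mu|_\infty=O(L^{-6})\le\zeta.$$

The eigenvalues of the prior precision matrix lie in $[2\delta_2,\,2\delta_2+16\delta_1]$. The prior density on the cube is thus at least $\exp(-Kd\log^2L)$, and the volume of the cube is at least $\exp(-Kd\log L)$. As $d=O(L^2)$, their product exceeds $e^{-L^3}=e^{-A}$. ∎

**Proposition 6.** *If $K_1$ and $\kappa$ are large enough, the construction of section 5.2 satisfies assumption C for large $n$.*

*Proof.* The Gaussian tail bound $\pi(\|v\|_\infty>M)\le Ke^{-M^2/K}$ gives $\pi(S^c)\le e^{-3A}$ for a suitable $K_1$.

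Let $v^*$, $\Phi$ and $P$ be as in proposition 4. Suppose the Euclidean length of $v-v^*$ is everywhere at most $t$, where $t\le1/(2P)$. Put $\mathcal L=\nabla^2-v\cdot\nabla$. Then $|\mathcal L\Phi|\le t|\nabla\Phi|$. Since $|\Phi|\le1$,

$$\mathcal L|\Phi|^2=2|\nabla\Phi|^2+2\,\Phi\cdot\mathcal L\Phi\ge2|\nabla\Phi|\,(|\nabla\Phi|-t)\ge|\nabla\Phi|/P.$$

Let $C$ solve (5) with velocity $v$. The functions $\pm(C_j-\Phi_j)+tP(|\Phi|^2-1)$ are then subsolutions for $\mathcal L$ that vanish on $\partial\Omega$. The maximum principle gives

$$\|C_j-\Phi_j\|_\infty\le tP. \tag{16}$$

The planar Matérn field has Cameron–Martin space $H^{\nu+1}$. Its centred small ball probabilities in the uniform norm are at least $\exp(-Kt^{-2/\nu})$ for $0<t<1$ (van der Vaart & van Zanten, 2011, lemma 3). The Cameron–Martin inequality therefore gives

$$\pi(\|v-v^*\|_\infty\le t)\ge\exp(-KP^2-Kt^{-2/\nu}).$$

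Take $t=\zeta/P$. Since $m=O(n^2A)$, we have $\zeta\ge1/(Kn^3\sqrt A)$. By (16),

$$-\log\pi\{|f-\mu|_\infty\le\zeta\}\le KP^2+K(Pn^3)^{2/\nu}A^{1/\nu}.$$

As $\nu>1$ and $P=n^{K_0}$, this is at most $A=n^\kappa$ when $\kappa$ and $n$ are large. ∎

The injectivity statement below is a variable-coefficient form of the Radó–Kneser–Choquet theorem; compare Alessandrini & Nesi (2001). We give the classical argument in the form needed here.

**Lemma 1.** *Let $v$ be Hölder continuous on $\bar\Omega$, with $\|v\|_\infty\le M$ and $M\ge1$. The solution $C$ of (5) is injective, and $|\nabla C|\le KM$ on $[-1/2,1/2]^2$.*

*Proof.* For a unit vector $e$, put $u=e\cdot C$. The strong maximum principle gives $|u|<1$ in $\Omega$, so $C(\Omega)\subset\Omega$.

Let $t\in(-1,1)$. By the maximum principle, each component of $\{u>t\}$ in $\bar\Omega$ meets the boundary. The boundary part of this set is a single arc, so the set is connected. The same holds for $\{u<t\}$.

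Suppose $\nabla u(x)=0$ at some $x\in\Omega$, and let $t=u(x)$. By Hartman & Wintner (1953), near $x$ the function $u-t$ equals a non-zero homogeneous harmonic polynomial of degree at least two, plus a term of smaller order. There are thus four short segments issuing from $x$ on which $u-t$ has alternating signs.

Join the two positive segments within $\{u>t\}$, and the two negative ones within $\{u<t\}$. This produces two closed curves that meet only at $x$ and cross there, which is impossible in the plane.

As $e$ was arbitrary, $\nabla C$ is non-singular throughout $\Omega$. The boundary condition makes $C:\Omega\to\Omega$ proper. It is therefore a covering map of the disc, and hence a bijection.

For the gradient bound, take a ball of radius $1/(4M)$ about a point of the square. It lies in $\Omega$. After rescaling it to unit radius, both the drift and the solution are bounded by one. The interior $W^{2,p}$ estimate with $p>2$ (Gilbarg & Trudinger, 2001, theorem 9.11) and Sobolev embedding bound the rescaled gradient at the centre by a constant. Scaling back gives $|\nabla C|\le KM$. ∎
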